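# How Many Pricing Problems Does Generalized Assignment with Two Resources Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed branch-and-price, an agent uses its capacity data only to solve pricing problems. We ask how many pricing problems any coordination scheme must solve when an agent has two limited resources, such as payload and energy. We prove that, with $M$ tasks, more than $2^{M^{1/10}}$ are needed merely to find a feasible assignment. The bound is unconditional. It holds for randomized schemes with unlimited computation and communication, on instances with three agents and data of polynomial length. We then give a deterministic scheme that finds an optimal assignment for $N$ agents by solving $N^2 2^{O(\sqrt M\log M)}$ pricing problems, whereas branch-and-price can require $2^{\Omega(M)}$.

## I. Introduction

The Generalized Assignment Problem (GAP) asks for a most profitable distribution of tasks among agents of limited capacity. Testa and Notarstefano [1] showed that a peer-to-peer network of robots can solve it exactly with a distributed version of branch-and-price [2]. Their robots never transmit capacity data. Given prices on the tasks, a robot computes its most profitable feasible bundle and reports the corresponding column.

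This interface does not depend on the form of the local constraints, so it is a natural one for robots with several limited resources [3]. Its cost may be large, and one would expect to blame the branching tree. We therefore ask whether a better choice of prices could always solve the problem with polynomially many pricing calls. The answer is no, as soon as one robot has two resources.

### A. Related Work

The Dantzig–Wolfe relaxation can be solved with polynomially many pricing calls by the ellipsoid method [4]. Klein and Young [5] prove polynomial lower bounds for fractional packing in this oracle model. Tree sizes have been studied in the worst case [6] and on random instances [7], but such results concern a particular algorithm. Messana et al. [8] study unknown knapsack constraints, including those of GAP, and prove a lower bound for membership queries, which are weaker than pricing calls.

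The closest results concern demand and linear optimization oracles. Nisan and Segal [9] construct a class of valuations for which little communication suffices but exponentially many demand queries are needed. Exponential bounds are also known for nonlinear optimization over general independence systems [10] and for constrained submodular maximization [11], [12]. None of these bounds concerns sets defined by a fixed number of inequalities.

A standard way to prove such bounds is to add a hidden bundle to a base set. The candidates are exponentially many, and no price vector prefers two of them to the base set. This cannot work here. A base set defined by $k$ inequalities admits at most $k$ such candidates, since two bundles violating the same inequality are both preferred under its normal vector (compare [13]).

Several ideas below come from other fields. Our reference oracle, which agrees with almost every instance on each query, is in the spirit of Angluin's approximate fingerprints [14]. Our encoding of a circuit is inspired by secret-shared circuits [15]. Our upper bound uses the majority-vote method of query learning [16], [17] and the random caps that Alman, Patel and Servedio [18] introduced to learn intersections of halfspaces.

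### B. Contributions

Our main result is a lower bound of $2^{M^{1/10}}$ pricing calls for two resources. To our knowledge, it is the first superpolynomial bound, valid for every pricing-based algorithm, with a fixed number of knapsack constraints per agent. We complement it with an upper bound that is subexponential in $M$. For a fixed number $N\ge2$ of agents, the worst-case number of calls is thus $2^{M^{\Theta(1)}}$, with an exponent between $1/10$ and $1/2+o(1)$. We do not determine this exponent.

Section II defines the model. Sections III and IV present the lower and the upper bound. The proofs are in the appendices.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $\mathbf 1$ for the all-ones vector. Bundles of tasks are identified with vectors in $\{0,1\}^M$.

## II. Problem Setup and Preliminaries

### A. Problem Setup

Agent $i\in[N]$ has a profit vector $c_i\in\mathbb R^M$ and a feasible set

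$$P_i=\{z\in\{0,1\}^M: D_iz\le g_i\},\qquad D_i\in\mathbb R_{\ge0}^{k\times M},\quad g_i\in\mathbb R^k_{\ge0}.$$

We call $P_i$ a *$k$-resource set*. The problem is

$$\max\ \sum_{i=1}^N c_i^\top z_i\quad\text{subject to}\quad \sum_{i=1}^N z_i=\mathbf 1,\qquad z_i\in P_i\ \ (i\in[N]). \tag{1}$$

The model of [1] has $k=1$. As there, a task is made inaccessible to an agent by giving it a weight above the capacity.

### B. Pricing Calls

At prices $\pi$, agent $i$ maximizes $(c_i-\pi)^\top z$ over $P_i$. We take profits to be public and allow arbitrary prices. A *pricing call* therefore submits an objective $a\in\mathbb R^M$ to one agent and receives the lexicographically largest maximizer of $a^\top z$ over $P_i$. An algorithm may be adaptive and randomized, and only its calls are counted.

We use three elementary facts.

- Adding $(\theta,\theta^2,\dots,\theta^M)$ to $a$, for a small $\theta>0$ depending only on $a$, removes all ties and changes no answer.
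- Branching constraints $z_m=0$ or $z_m=1$ can be imposed by entries of large absolute value in $a$.
- The objective $2z-\mathbf 1$ returns $z$ exactly when $z\in P_i$, so it tests membership.

### C. Branch-and-Price

At each node of its tree, branch-and-price solves (1) with $P_i$ replaced by the convex hull of those members of $P_i$ that obey the branching constraints. This takes at least one pricing call. If the solution is fractional and better than the incumbent, the method branches on a fractional variable $z_{im}$. The following baseline adapts Jeroslow's parity example [6] and is proved in Appendix D.

**Proposition II.1.** *Let $M=4n$ with $n$ odd. There is a feasible two-resource instance with four agents on which branch-and-price generates at least $2^{M/8}$ nodes, for every rule selecting nodes and fractional variables.*

## III. A Lower Bound for All Pricing Schemes

Our instances are built in three steps.

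First, we construct two sets of integer vectors, $Y_0$ and $Y_1$, and a random pair of inequalities. Each fixed point of $Y_0$ almost always satisfies both inequalities, while no point of $Y_1$ satisfies both strictly. Yet any fixed linear objective prefers only an exponentially small fraction of $Y_1$ to all of $Y_0$.

Second, we encode these vectors as binary solutions of linear equations. A direct encoding would contain a bit that distinguishes $Y_1$ from $Y_0$, and a high price on that bit would defeat the construction. We instead store every bit as the residue of a long sum. We show that these residues can almost always be changed without loss, whatever the objective.

Third, we admit exactly one encoding of one point of $Y_1$, and let two ordinary agents reject all encodings of $Y_0$.

**Theorem III.1.** *For every sufficiently large $M$ there is a distribution over instances of (1) with $N=3$, zero profits, and integer data of length polynomial in $M$, such that:*

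1. *agent 1 has two resources, while agents 2 and 3 have one resource each and their data are public;*
2. *every instance has exactly one feasible assignment;*
3. *an algorithm making at most $2^{M^{1/10}}$ pricing calls finds this assignment with probability at most $2^{-M^{1/10}}$.*

*The same holds with $N=2$ and profits in $\{0,1\}$, with "optimal" in place of "feasible".*

The proof is in Appendix B. Three comments describe the scope of the theorem.

First, a central algorithm can simulate any network. The bound therefore covers all communication graphs and all rules for choosing prices or branching variables. It also covers cuts in the master problem that keep the pricing objective linear.

Second, stopping at the first feasible solution, as in the simulations of [1], does not avoid the bound.

Third, the obstacle is the pricing interface. Agent 1 could disclose its two constraints in polynomially many bits. The weights are exponentially large, however, and we make no claim about instances with small weights.

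## IV. A Subexponential Pricing Method

Let $\mathcal C$ be the finite family of all two-resource sets on $M$ tasks. For each agent, the method keeps a family $V_i\subseteq\mathcal C$ of candidates for $P_i$. An answer of agent $i$ to an objective is *expected* if more than a $1-\varepsilon$ fraction of $V_i$ would give it. The parameter $\varepsilon=2^{-O(\sqrt M\log M)}$ is fixed in Appendix C.

If some objective has no expected answer, calling it discards many candidates. Otherwise, the candidates nearly agree on every bundle. We prove that their majority vote can then be described by $J=2^{O(\sqrt M\log M)}$ inequalities, each of which can be checked with one call.

> **Algorithm 1**
>
> **Initialization:** $V_i=\mathcal C$ for all $i$.
>
> **Repeat:**
>
> *Case 1: some objective has no expected answer for some agent $i$.* Make this call, and keep in $V_i$ only the sets consistent with the answer.
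>
> *Case 2: otherwise.* Let $\hat P_i$ be the set of bundles that belong to more than half of $V_i$.
>
> 1. For each $i$, describe $\hat P_i$ within $\{0,1\}^M$ by at most $J$ inequalities $a^\top z\le b$, and call agent $i$ on each normal $a$.
> 2. Solve (1) with the sets $\hat P_i$. If there is an optimal solution $\hat z$, test whether $\hat z_i\in P_i$ for each $i$.
> 3. Halt and return $\hat z$, or report infeasibility if there is none.
>
> At the first unexpected answer, abandon Case 2 and keep in the corresponding $V_i$ only the sets consistent with that answer.

**Theorem IV.1.** *On every instance with at most two resources per agent, Algorithm 1 returns an optimal assignment or correctly reports infeasibility after at most $N^22^{O(\sqrt M\log M)}$ pricing calls.*

The proof is in Appendix C. The bound does not depend on the magnitude of the data. It counts calls only, and we do not claim that the computation between calls is efficient.

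The method can also be run without a coordinator. Suppose, as in [1], that the union of any $L$ consecutive communication graphs is strongly connected. Synchronized agents can all simulate Algorithm 1, reserving $(N-1)L$ rounds per call to flood the answer.

**Remark IV.2.** With one resource, the cap argument of Appendix C is unnecessary and the same proof gives a polynomial bound, in line with the classical learnability of a single halfspace [17]. We note this only to show that the second resource in Theorem III.1 cannot be removed.

## V. Conclusion

Two resources per agent already rule out any scheme that solves generalized assignment with polynomially many pricing calls. Such a guarantee requires a richer interface, for example one that lets agents disclose their constraints. Within the pricing interface, branch-and-price is still far from optimal in the worst case. The exact exponent, and the case of small weights, remain open.

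## Appendix A. Classical Results

**(T1) Hypercontractivity** [19, Ch. 9]. Let $v$ be uniform on $\{\pm1\}^n$, let $v^S=\prod_{j\in S}v_j$, and let $q\ge2$. Then $\mathbb E|\sum_S\lambda_Sv^S|^q\le(\sum_S(q-1)^{|S|}\lambda_S^2)^{q/2}$.

**(T2) Hoeffding's inequality** [20]. The number of marked objects among $t$ draws without replacement falls below its mean by $b\ge 0$ or more with probability at most $e^{-2b^2/t}$.

**(T3) Forster's theorem** [21]. Let $X\subset\mathbb R^\Delta$ be finite, with $|X|\ge\Delta$ and any $\Delta$ of its points linearly independent. There is an invertible matrix $A$ such that the unit vectors $\tilde x=Ax/\|Ax\|_2$ satisfy $|X|^{-1}\sum_x\tilde x\tilde x^\top=\mathrm{Id}/\Delta$.

**(T4) Centerpoints and arrangements** [22]. Every finite nonempty $U\subset\mathbb R^M$ has a *centerpoint* $o$: each closed halfspace containing $o$ contains at least $|U|/(M+1)$ points of $U$. Halfspaces cut out $2^{O(M^2)}$ different subsets of $\{0,1\}^M$.

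**(T5) Support functions** [23, §16]. Let $K',K''$ be compact convex sets with the origin in their interiors. Every $\lambda$ can be written as $\lambda'+\lambda''$ with $\max_{K'\cap K''}\lambda^\top\zeta=\max_{K'}\lambda'^\top\zeta+\max_{K''}\lambda''^\top\zeta$.

## Appendix B. Proof of Theorem III.1

### A. Preliminary Lemmas

Fix an integer $q\ge2$ and put $m=72q$ and $n=m^2$. Index the coordinates of $\mathbb R^d$ by the sets $S\subseteq[n]$ with $1\le|S|\le3$, so that $d=\Theta(q^6)$. For $v\in\{\pm1\}^n$ let $\chi(v)=(v^S)_S$. Define the dual norms

$$\|y\|^2=\sum_Sq^{-|S|}y_S^2,\qquad \|\lambda\|_*^2=\sum_Sq^{|S|}\lambda_S^2 .$$

Put $R=\lceil\|\mathbf 1\|\rceil=\Theta(q^{3/2})$ and

$$Y_0=\{y\in\mathbb Z^d:\|y\|_\infty\le R,\ \|y\|\le3R\},\qquad Y_1=\{R\chi(v):v\in\{\pm1\}^n\}.$$

These sets are disjoint, because $\|\chi(v)\|=\|\mathbf 1\|>3$. For $u\in\{\pm1\}^n$, let $e_j(y)=R^{-1}\sum_{|S|=j}u^Sy_S$ and define the linear forms

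$$h_1^u=\frac{e_1}{m},\qquad h_2^u=-\frac{2e_2}{m^2}-\frac{(3n-2)e_1+6e_3}{m^3}.$$

**Lemma B.1.** *The following hold, with probabilities taken over uniform $u$ or $v$.*

*(i) If $y=R\chi(v)$ and $\tau=u^\top v/m$, then $h_1^u(y)=\tau$ and $h_2^u(y)=1-\tau^2-\tau^3$.*

*(ii) For each $y\in Y_0$ and $j\in\{1,2\}$, $\Pr_u[h_j^u(y)>1/4]\le2^{-q}$.*

*(iii) For each $\lambda\in\mathbb R^d$, $\Pr_v[R\lambda^\top \chi(v)>\max_{y\in Y_0}\lambda^\top y]\le2^{-q}$.*

*Proof.* At $y=R\chi(v)$ we have $(u^\top v)^2=n+2e_2$ and $(u^\top v)^3=(3n-2)e_1+6e_3$. This gives (i).

By (T1) and Markov's inequality, every $\lambda$ satisfies

$$\Pr_v\big[\,|\lambda^\top\chi(v)|>2\|\lambda\|_*\big]\le2^{-q}. \tag{2}$$

For (ii), write $h_j^u(y)=\lambda^\top\chi(u)$ with $\lambda_S=b_Sy_S/R$. The coefficients $b_S$ of either form satisfy $q^{|S|}|b_S|\le3q/m=1/24$. Hence $\|\lambda\|_*\le\|y\|/(24R)\le1/8$, and (2) applies.

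For (iii), let $\zeta$ maximize $\lambda^\top\zeta$ subject to $\|\zeta\|_\infty\le1$ and $\|\zeta\|\le2$. By (T5), $\lambda=\lambda'+\lambda''$ with $\lambda^\top\zeta=\|\lambda'\|_1+2\|\lambda''\|_*$. Applying (2) to $\lambda''$ gives $\lambda^\top\chi(v)\le\lambda^\top\zeta$ with probability at least $1-2^{-q}$.

Now round each $R\zeta_S$ up if $\lambda_S\ge0$, and down otherwise. The resulting $y$ has $\|y\|_\infty\le R$ and $\|y\|\le2R+\|\mathbf 1\|\le3R$. Thus $y\in Y_0$ and $\lambda^\top y\ge R\lambda^\top\zeta$. ∎

Let $Y=Y_0\cup Y_1$. Fix a Boolean circuit that reads the binary digits of the numbers $y_S+9R\in\{0,\dots,18R\}$ and has two output nodes, indicating $y\in Y$ and $y\in Y_1$. Its gates are binary ANDs with possibly negated arguments. Testing $Y_0$ requires range checks and a weighted sum of $d$ squares of $O(\log q)$-bit integers. Testing $Y_1$ requires comparisons of absolute values and signs. So the circuit can be chosen with $s=O(d\log^2q)$ nodes, inputs included.

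The next lemma encodes $Y$ so that a linear objective gains nothing from the auxiliary bits.

**Lemma B.2.** *There are $\nu=O(sR^2)$, a set $F\subseteq\{0,1\}^\nu$ defined by $O(\nu)$ linear equations with integer coefficients polynomial in $\nu$, an affine map $\psi$ with $\psi(F)=Y$, a set $I\subseteq[\nu]$, a prime $p$, and random points $X(y)\in F\cap\psi^{-1}(y)$ for $y\in Y$, with the following properties.*

*(i) If $x\in F$ and $\psi(x)\in Y_b$, then $\sum_{j\in I}x_j\equiv b\pmod p$.*

*(ii) For every $a\in\mathbb R^\nu$ there is $\lambda\in\mathbb R^d$ such that, for each $y\in Y$, the following holds with probability at least $1-12s2^{-R}$. For every $y'\in Y$, some $x'\in F\cap\psi^{-1}(y')$ satisfies*

$$a^\top x'-\lambda^\top y'\ \ge\ a^\top X(y)-\lambda^\top y .$$

*Proof.* Let $\ell$ be the number of binary digits of $18R$. Choose a prime $p$ with $2^\ell<p<2^{\ell+1}$, and put $T=40p$. We use two kinds of components.

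*Counters.* A counter of radius $r$ is a string $\kappa$ of $18r$ bits. Its value $\operatorname{val}(\kappa)$ is its number of ones minus $9r$.

Given coefficients $a$ on these bits, let $H$ index the $9r$ largest. Choose a *median* $\mu$, so that $a_j\ge\mu$ on $H$ and $a_j\le\mu$ off $H$. Put $f(\kappa)=a^\top\kappa-\mu\operatorname{val}(\kappa)$. Call $\kappa$ *flexible* if every integer in $[-r,r]$ is the value of some $\kappa'$ with $f(\kappa')\ge f(\kappa)$.

Switching on a bit in $H$, or switching off a bit outside $H$, does not decrease $f$. So a string with value in $[-r,r]$ is flexible if it has at least $2r$ zeros in $H$ and at least $2r$ ones outside $H$. For a uniform string of any prescribed value in $[-r,r]$, both counts have mean at least $4r$. By (T2), it fails to be flexible with probability at most $2e^{-8r/9}\le2^{1-r}$.

*Multipliers.* A multiplier consists of $\alpha,\beta\in\{0,1\}^T$ and four bits $\xi_{ij}^{00},\xi_{ij}^{01},\xi_{ij}^{10},\xi_{ij}^{11}$ for each $i,j\in[T]$. We impose that the four bits sum to one and that

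$$\xi_{ij}^{10}+\xi_{ij}^{11}=\alpha_i,\qquad \xi_{ij}^{01}+\xi_{ij}^{11}=\beta_j .$$

The state is then determined by $(\alpha,\beta)$. The sums $A=\sum\alpha_i$, $B=\sum\beta_j$ and $C=\sum\xi^{11}_{ij}$ satisfy $C=AB$. Any linear function $f$ of all the bits is affine in $\alpha$ for fixed $\beta$, and vice versa. Call a state *flexible* if every residue pair of $(A,B)$ modulo $p$ is attained by a state on which $f$ is at least as large.

For each $\beta$ fix a maximizer $\alpha^*(\beta)$ of $f(\cdot,\beta)$, and define $\beta^*(\alpha)$ likewise. Changing any bits of $\alpha$ to agree with $\alpha^*(\beta)$ does not decrease $f$. If these two strings differ in at least $2p$ places, then $p$ of the changes have the same direction. Making fewer than $p$ of them gives $A$ any desired residue. We can then adjust $\beta$ in the same way. Hence $(\alpha,\beta)$ is flexible unless

- $\alpha$ is within Hamming distance $2p$ of $\alpha^*(\beta)$, or
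- $\beta$ is within distance $2p$ of $\beta^*(\alpha')$ for some $\alpha'$ within distance $p$ of $\alpha$.

Hamming balls of radius $p$ and $2p$ have at most $(40e)^p\le2^{7p}$ and $(20e)^{2p}\le2^{12p}$ points, respectively. So the fraction of states that are not flexible is at most $(1+2^{7p})2^{12p-40p}\le2^{1-21p}$.

Every string has at least $p$ equal bits, and is therefore within distance $p$ of every residue class. Thus each residue pair accounts for at least a $2^{-14p}$ fraction of the states. A uniform state with prescribed residues consequently fails to be flexible with probability at most $2^{1-7p}$.

*Construction.* Take a counter $\kappa_S$ of radius $R$ for each coordinate $S$, and let $\psi(x)_S=\operatorname{val}(\kappa_S)$. Take a multiplier for each node $w$ of the circuit. Impose the following congruences modulo $p$.

- For an input $w$: $A_w\equiv B_w$ and $A_w\equiv C_w$.
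- For a gate $w$ with arguments $w',w''$: $A_w\equiv C_{w'}$ and $B_w\equiv C_{w''}$, with $1-C$ replacing $C$ for a negated argument.
- For each $S$: $\operatorname{val}(\kappa_S)+9R\equiv\sum_{j<\ell}2^jC_{w(S,j)}$, where $w(S,j)$ is the input for digit $j$ of coordinate $S$.
- For the output $w$ indicating $Y$: $C_w\equiv1$.

Each congruence has the form $E(x)\equiv0$, where $E$ is affine with integer coefficients and $|E|\le pT^2$ in every state. Add for it a *slack counter* $\kappa_E$ of radius $T^2$ and the equation $E(x)=p\operatorname{val}(\kappa_E)$. These equations and those of the multipliers define $F$. There are $d+s+(2s+d+1)\le6s$ components, each with $O(R^2)$ bits.

Let $x\in F$. At an input, $A_w^2\equiv A_w$, so $C_w$ has residue 0 or 1. The number with these residues as digits is congruent to $\psi(x)_S+9R$. Both numbers lie in $[0,p)$, so they are equal. By induction along the circuit, the residues of the $C_w$ are the node values on input $\psi(x)$. Thus $\psi(x)\in Y$, and (i) holds with $I$ the set of bits $\xi^{11}_{ij}$ of the output indicating $Y_1$.

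To draw $X(y)$, choose each $\kappa_S$ uniformly with value $y_S$. Choose each multiplier uniformly with the residues prescribed by the circuit on input $y$. Finally, choose each slack counter uniformly with value $E/p$.

*Proof of (ii).* Let $\mu_E$ be a median of the coefficients of $a$ on $\kappa_E$. Add to $a^\top x$ the function

$$\sum_E\mu_E\big(E(x)/p-\operatorname{val}(\kappa_E)\big),$$

which vanishes on $F$. Let $\lambda_S$ be a median of the resulting coefficients on $\kappa_S$. The vector $\lambda$ depends only on $a$.

On $F$, the function $a^\top x-\lambda^\top\psi(x)$ is now a constant plus a sum over the components of functions $f$ of the kinds considered above. By the union bound, all components of $X(y)$ are flexible with probability at least $1-6s\cdot2^{1-R}$.

In that event, given $y'\in Y$, move the counters $\kappa_S$ to the values $y'_S$. Move the multipliers to the residues prescribed by $y'$. All congruences hold again, so we can move the slack counters to the new values $E/p\in[-T^2,T^2]$. No summand decreases, and the resulting point $x'$ lies in $F\cap\psi^{-1}(y')$. ∎

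For any $W\subseteq\{0,1\}^\nu$, define

$$P(W)=\{z\in\{0,1\}^{2\nu}:\mathbf 1^\top z<\nu\}\ \cup\ \{(x,\mathbf 1-x):x\in W\}.$$

**Lemma B.3.** *Let $W\subseteq\{0,1\}^\nu$ be defined by integer linear equations and two rational affine inequalities $\varphi_1\le0$, $\varphi_2\le0$.*

*(i) $P(W)$ is a two-resource set, with integer data of length polynomial in that of the description of $W$.*

*(ii) Let $P_1=P(W)$, $I\subseteq[\nu]$ and $r\in\{0,\dots,|I|\}$. Let agent 2 serve only tasks in $I$, at most $|I|-r$ of them. Let agent 3 serve only tasks in $[2\nu]\setminus I$, at most $\nu-|I|+r$ of them. Then the feasible assignments correspond bijectively, through $z_1=(x,\mathbf 1-x)$, to the points $x\in W$ with $\sum_{j\in I}x_j=r$.*

*Proof.* (i) We use the classical aggregation of equations. Write $z=(x,\bar x)$. Let $E_1=0,\dots,E_t=0$ be the given equations together with $x_j+\bar x_j-1=0$ for all $j$. All maxima below are over the cube and the index $j$. For an integer $K>\max|E_j|$, the integer $E=\sum_jK^jE_j$ vanishes exactly when every $E_j$ does.

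Choose integers $\Gamma_1>\max|\varphi_j|$ and $\Gamma_2>2\max(\Gamma_1|E|+|\varphi_j|)$, and impose

$$\Gamma_2(\mathbf 1^\top z-\nu)+\Gamma_1E(z)+\varphi_1(x)\le0,$$

$$\Gamma_2(\mathbf 1^\top z-\nu)-\Gamma_1E(z)+\varphi_2(x)\le0 .$$

Every variable has a positive coefficient in both inequalities. Both hold if $\mathbf 1^\top z<\nu$, and both fail if $\mathbf 1^\top z>\nu$. If $\mathbf 1^\top z=\nu$, they hold together exactly when $E=0$, $\varphi_1\le0$ and $\varphi_2\le0$. Clearing denominators gives (i).

(ii) Agent 1 must take at least $r$ tasks in $I$ and at least $\nu-r$ outside $I$. It can take at most $\nu$ in total, so both bounds are tight. Conversely, when they are tight, the remaining tasks fit the other two agents in exactly one way. ∎

### B. Proof of Theorem III.1

Let $q=\lceil3M^{1/10}\rceil$. Then $\nu=O(q^9\log^2q)=o(M)$. For large $M$ we have $2\nu\le M$ and $12s2^{-R}\le2^{-q}$. We work with $2\nu$ tasks. The others get weight zero for agent 2 and are inaccessible to the other agents. Put $F_b=F\cap\psi^{-1}(Y_b)$.

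*The instance.* Draw $(u,v)$ uniformly among the pairs in $\{\pm1\}^n$ with $u^\top v=m/2$. Such pairs exist because $n$ and $m/2$ are even. By symmetry, each of $u$ and $v$ is uniform. Draw $x^\star=X(R\chi(v))$ and define

$$\varphi_1(x)=h_1^u(\psi(x))-\frac12+\frac{\|x-x^\star\|_1}{4\nu},\qquad \varphi_2(x)=h_2^u(\psi(x))-\frac58 .$$

Both functions are affine on the cube. Let $W=\{x\in F:\varphi_1(x)\le0,\ \varphi_2(x)\le0\}$ and $r=\sum_{j\in I}x^\star_j$, and take the instance of Lemma B.3. Its public data depend only on $r$.

*Uniqueness.* Let $x\in F_1$, with $\psi(x)=R\chi(v')$ and $\tau=u^\top v'/m$. By Lemma B.1(i),

$$\varphi_1(x)=\tau-\frac12+\frac{\|x-x^\star\|_1}{4\nu},\qquad \varphi_2(x)=\Big(\frac12-\tau\Big)\Big(\tau^2+\frac32\tau+\frac34\Big).$$

The quadratic factor is always positive, so $\varphi_2\le0$ means $\tau\ge1/2$. Then $\varphi_1\le0$ forces $\tau=1/2$ and $x=x^\star$. Both functions vanish at $x^\star$. Hence

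$$W\cap F_1=\{x^\star\}. \tag{3}$$

By Lemma B.2(i), $r\equiv1\pmod p$, and no point of $F_0$ has $\sum_{j\in I}x_j=r$. So there is exactly one feasible assignment, and it gives agent 1 the bundle $z^\star=(x^\star,\mathbf 1-x^\star)$.

*A single call.* Lemma B.1(ii) gives

$$\Pr[x\notin W]\le2^{1-q}\qquad\text{for each fixed }x\in F_0. \tag{4}$$

Next, fix $a\in\mathbb R^\nu$ and take $\lambda$ from Lemma B.2(ii). By Lemma B.1(iii), except with probability $2^{-q}$, some $y'\in Y_0$ has $\lambda^\top y'\ge\lambda^\top\psi(x^\star)$. Except with a further probability $2^{-q}$, Lemma B.2(ii) then gives $x'\in F_0$ with $a^\top x'\ge a^\top x^\star$. Thus

$$\Pr\Big[a^\top x^\star>\max_{x\in F_0}a^\top x\Big]\le2^{1-q}. \tag{5}$$

Consider the reference set $P^0=P(F_0)$, which does not depend on the instance. By (3), $P_1\subseteq P^0\cup\{z^\star\}$. Fix an objective, which we may assume has no ties. It has the same maximizer over $P_1$ and $P^0$, unless its maximizer over $P^0$ is missing from $P_1$ or $z^\star$ beats all of $P^0$. The objective is affine in $x$ on bundles $(x,\mathbf 1-x)$. So, by (4) and (5), the two answers differ with probability at most $2^{2-q}$.

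*Adaptive calls.* Fix the random choices of an algorithm making at most $Q\le2^{M^{1/10}}$ calls. For each possible value of $r$, simulate it for at most $Q$ calls with $P^0$ in place of $P_1$, and record the objectives sent to agent 1. If it outputs a bundle $z$ for agent 1, record $2z-\mathbf 1$ as well. This produces at most $(\nu+1)(Q+1)$ objectives, none depending on the instance.

If $P_1$ and $P^0$ give the same answers to all of them, the real run coincides with a simulated one. Its output is then not $z^\star$, because $z^\star\in P_1\setminus P^0$. Hence the success probability is at most

$$(\nu+1)(Q+1)\,2^{2-q}\le2^{-M^{1/10}}$$

for large $M$. Averaging over the random choices proves the claim for $N=3$.

*Two agents.* Remove agent 3, and give agent 2 weight zero outside $I$. Give agent 1 profit 1 for each task outside $I$, and set all other profits to zero. Agent 1 takes at least $r$ tasks in $I$ and at most $\nu$ in total. The profit is therefore at most $\nu-r$, with equality exactly when $z_1=z^\star$. The preceding argument applies unchanged. ∎

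## Appendix C. Proof of Theorem IV.1

### A. Preliminary Lemmas

Let $\bar\Phi$ be the standard normal tail function, and put

$$\Delta=M+1,\qquad t^2=4\sqrt\Delta\,\ln(12\Delta^2),\qquad \rho=\bar\Phi(t),\qquad \gamma=\rho^2e^{-t^2},$$

with $t>0$. Then $1/\gamma=2^{O(\sqrt M\log M)}$. We set $\varepsilon=\gamma/(5\Delta)$ and $J=\lceil M\Delta/\gamma\rceil$.

The first lemma is the cap argument of [18], restated and proved in the form that we need.

**Lemma C.1.** *Every finite nonempty $X\subset\mathbb R^M$ has a random subset $U$, always of size at least $\gamma|X|$, such that each closed halfspace $H$ satisfies*

$$\Pr\Big[\min\big(|U\cap H|,\,|U\setminus H|\big)\le\frac{|U|}{3\Delta}\Big]\ge\gamma .$$

*Proof.* If $|X|<\Delta$, take a single point. Otherwise, lift each $x$ to $(x,1)$. Each of the finitely many partitions of $X$ by halfspaces is given by the strict signs of a linear form. This remains true after a small perturbation into general position and the transformation (T3). So we may regard $X$ as a set of unit vectors with second moment $\mathrm{Id}/\Delta$.

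Let $G$ be a standard Gaussian vector and $Z=\{x\in X:G^\top x\ge t\}$. Take $U=Z$ if $|Z|\ge\rho|X|$, and $U=X$ otherwise.

Let the unit vector $w$ represent the partition by $H$. The mean of $(w^\top x)^2\le1$ is $1/\Delta$, so $|w^\top x|\ge1/(2\sqrt\Delta)$ on at least a $3/(4\Delta)$ fraction of $X$. Replacing $w$ by $-w$ if necessary, $w^\top x\ge1/(2\sqrt\Delta)$ on at least a $1/(3\Delta)$ fraction.

Temporarily shift the mean of $G$ to $tw$, and put $\delta=t/(2\sqrt\Delta)$. Each of these points then lies in $Z$ with probability at least

$$\bar\Phi(t-\delta)\ge\rho e^{t\delta-\delta^2/2}\ge\rho e^{t\delta/2}=12\Delta^2\rho .$$

A point with $w^\top x<0$ lies in $Z$ with probability at most $\rho$. Let $Z^-$ be the set of such points in $Z$. The variable $\xi=(|Z|-3\Delta|Z^-|)/|X|$ is at most 1 and has mean at least $\Delta\rho\ge2\rho$. So $\xi\ge\rho$ with probability at least $\rho$.

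The density of the shifted Gaussian with respect to the standard one has second moment $e^{t^2}$. By Cauchy–Schwarz, the event $\xi\ge\rho$ has probability at least $\rho^2e^{-t^2}=\gamma$ without the shift. On this event $U=Z$ and $|Z^-|\le|U|/(3\Delta)$. ∎

**Lemma C.2.** *Let $P$ be a random two-resource set and $\hat P\subseteq\{0,1\}^M$ a fixed set. Suppose each $z\in\{0,1\}^M$ lies in their symmetric difference with probability at most $\varepsilon$. Then $\hat P$ is the set of binary solutions of at most $J$ linear inequalities.*

*Proof.* We show that for every nonempty $X\subseteq\{0,1\}^M\setminus\hat P$, some inequality valid for $\hat P$ excludes at least $\gamma|X|/\Delta$ points of $X$. Repeating this $J$ times leaves at most $2^M(1-\gamma/\Delta)^J<1$ points, which proves the lemma.

Take $U$ from Lemma C.1, and fix a centerpoint $o(U)$ for each outcome. If some $o(U)$ lies outside $\operatorname{conv}\hat P$, then a closed halfspace contains it and misses $\hat P$. This halfspace contains at least $|U|/\Delta\ge\gamma|X|/\Delta$ points of $X$, as required.

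Suppose instead that $o(U)\in\operatorname{conv}\hat P$ always. Draw $P$ independently of $U$, and let $H_1,H_2$ be its two halfspaces. Consider the following events.

- (a) $\min(|U\cap H_1|,|U\setminus H_1|)\le|U|/(3\Delta)$. This has probability at least $\gamma$.
- (b) $|U\cap P|\le|U|/(3\Delta)$. By Markov's inequality, this fails with probability at most $3\Delta\varepsilon$.
- (c) $o(U)\in H_1\cap H_2$. By Carathéodory's theorem, $o(U)$ is a convex combination of at most $\Delta$ points of $\hat P$. So this fails with probability at most $\Delta\varepsilon$.

Since $4\Delta\varepsilon<\gamma$, the three events hold together for some outcome. By (c), each $H_j$ contains at least $|U|/\Delta$ points of $U$. So (a) forces $|U\setminus H_1|\le|U|/(3\Delta)$. With (b), we obtain

$$|U\cap H_2|\le|U\setminus H_1|+|U\cap P|\le\frac{2|U|}{3\Delta},$$

a contradiction. ∎

### B. Proof of Theorem IV.1

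In Case 2, every membership test has an expected answer. Each bundle therefore belongs to more than a $1-\varepsilon$ fraction of $V_i$, or to less than an $\varepsilon$ fraction. Lemma C.2, with $P$ uniform on $V_i$, provides the description of $\hat P_i$ needed in Step 1.

Suppose the algorithm halts, so that all answers in the last execution of Case 2 were expected. Every expected answer belongs to $\hat P_i$. Thus, for each inequality $a^\top z\le b$ in Step 1, the maximum of $a^\top z$ over $P_i$ is at most $b$. It follows that $P_i\subseteq\hat P_i$, and the problem in Step 2 is a relaxation of (1).

If the relaxation is infeasible, so is (1). Otherwise, the expected answer to the test of $\hat z_i$ is $\hat z_i$ itself. Hence $\hat z$ is feasible for (1), and therefore optimal.

It remains to count the calls. The true set $P_i$ is never discarded, and $|\mathcal C|=2^{O(M^2)}$ by (T4). Each call in Case 1 multiplies some $|V_i|$ by at most $1-\varepsilon$, so there are $O(NM^2/\varepsilon)$ such calls. Each unexpected answer in Case 2 at least halves some $|V_i|$. So Case 2 is entered $O(NM^2)$ times, with at most $N(J+1)$ calls each time. The total is

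$$O\big(NM^2/\varepsilon+N^2M^2J\big)=N^22^{O(\sqrt M\log M)}.\qquad ∎$$

For Remark IV.2, let $\mathcal C$ be the family of one-resource sets and take $H_1=\mathbb R^M$ in Lemma C.2. Event (a) then always holds with $U=X$, so the proof works with $\gamma=1$.
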